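# On the Existence of a Most Succinct Target Compilation Language

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge compilation map advises a designer to list the operations an application needs and then adopt the most succinct language supporting them in polytime. We ask when such a language exists among all complete subsets of NNF, including those not yet invented. We classify all 32,768 sets of the map's queries and transformations that include conditioning. For 424 of them a most succinct language exists unconditionally, and it is one of seven that we describe. For 29,544 none exists unless NP ⊆ P/poly. For the other 2,800 none exists under stronger hypotheses: subexponential circuit hardness of SAT for 256, and exponential hardness of compiling polysize CNFs for 2,544. In particular, conditioning with model counting has a most succinct language, but unless NP ⊆ P/poly this fails once an equivalence test is also required.

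## 1. Introduction

Knowledge compilation translates a propositional theory, off-line, into a language on which later reasoning is cheap (Selman & Kautz, 1996). Darwiche and Marquis (2002) organized the available languages by their succinctness and by their support for eight queries and eight transformations. They proposed a rule for using the resulting map: fix the operations that are needed, and take the most succinct language that supports them. The map has grown ever since, and a recent catalogue lists thirty languages and classes (Kahdian, Broadrick, Van den Broeck, & Geh, 2027).

The rule presupposes that there is such a language. If there is, the search for better languages has an end point against which every proposal can be measured. If there is not, then any language supporting the operations is superpolynomially beaten, on some family of theories, by another that supports them too.

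Earlier work has mostly compared particular formalisms. Cadoli, Donini, Liberatore, and Schaerf (2000) rank formalisms by the compilability of their reasoning problems, and Fargier, Marquis, and Niveau (2013) extend the map to general data structures. The closest result we know is due to Broadrick, Agarwal, Van den Broeck, and Bläser (2025). They show that arithmetic circuits for multilinear polynomials do not capture tractable marginalization unless FP = #P, and that these circuits do capture a stronger query in the real RAM model. To our knowledge, the existence question has not been classified for the operations of the map.

Our contribution is this classification, for every set of operations that includes conditioning, as all languages of the original map do. A most succinct language exists unless one of five obstructions is present. Existence is proved unconditionally, and each obstruction is proved under a stated hardness hypothesis. Some hypothesis is unavoidable: if P = PSPACE, then NNF itself supports every operation.

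Section 2 sets up the problem. Section 3 presents the seven optimal languages and Section 4 the five obstructions. Section 5 combines them and applies the result to the map, and Section 6 concludes. All proofs appear in Appendix A.

## 2. Languages and Requirements

The variables are $X_1,X_2,\ldots$. A sentence of NNF is a Boolean circuit whose negations apply only to variables. Its size is the length of its encoding, with variable indices written in binary.

**Definition 2.1** A *language* is a subset of NNF that can express every Boolean function. We write $\mathbf L_1\le\mathbf L_2$ if, for some polynomial $p$, every $\alpha\in\mathbf L_2$ has an equivalent in $\mathbf L_1$ of size at most $p(|\alpha|)$.

A language *satisfies* an operation of Table 1 if a polytime algorithm performs the operation on its sentences. Transformations must return a sentence of the same language. As in the original map, membership in a language need not be easy to test.

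| Query | Meaning | Transformation | Meaning |
|---|---|---|---|
| CO | consistency | CD | conditioning on a term |
| VA | validity | FO | forgetting a set of variables |
| CE | clausal entailment | SFO | forgetting one variable |
| IM | implicant check | ∧C | conjoining any number of sentences |
| EQ | equivalence | ∧BC | conjoining two sentences |
| SE | sentential entailment | ∨C | disjoining any number of sentences |
| CT | model counting | ∨BC | disjoining two sentences |
| ME | model enumeration, in output-polynomial time | ¬C | negation |

Table 1: The sixteen operations.

**Definition 2.2** A *requirement* is a set $S$ of operations that contains CD. A language $\mathbf U$ is *optimal* for $S$ if it satisfies $S$, and $\mathbf U\le\mathbf L$ for every language $\mathbf L$ that satisfies $S$.

There are $2^{15}$ requirements. Some operations entail others, and we write $\bar S$ for the closure of $S$ under the following rules:

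- CO, CE and ME entail one another, and so do VA and IM.
- SE entails EQ. Each of EQ and CT entails both CO and VA.
- FO entails SFO and CO.
- ∧C entails ∧BC, ∨C entails ∨BC, and ∨BC entails SFO.
- In the presence of ¬C, the members of each of the pairs CO/VA, ∧BC/∨BC and ∧C/∨C entail one another.

A language satisfies $S$ iff it satisfies $\bar S$ (Lemma A.2).

Our negative results use three hypotheses, each of which implies the one before it.

- **H1.** NP ⊄ P/poly.
- **H2.** For some $\varepsilon>0$ and infinitely many $N$, SAT on inputs of length $N$ has no circuit of size $2^{N^\varepsilon}$.
- **H3.** There are CNFs $\varphi_N(x,y)$, with $N$ variables in all and polynomially many clauses of any width, such that for some $\varepsilon>0$ and infinitely many $N$ the function $\exists y.\varphi_N$ has no circuit of size $2^{\varepsilon N}$.

H1 is the usual hypothesis of knowledge compilation. H3 is a strong, exponential form of the statement that CNFs cannot be compiled. It is not the exponential time hypothesis, whose fixed-width form was recently refuted; the uniform hypothesis for CNFs of unbounded width was left open by those refutations (see MIT Hardness Group et al., 2026). We use H3 only for requirements that no language of the original map meets.

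## 3. Requirements with an Optimal Language

The idea is to represent a theory by a circuit that answers all the questions one is allowed to ask about it.

Let $f$ be a function on a finite set $V$ of variables. A *pattern* is a map $\tau:V\to\{0,1,*,\exists\}$. The function $f[\tau]$, on the variables marked $*$, is obtained by fixing the variables marked $0$ or $1$ and forgetting those marked $\exists$.

**Definition 3.1** Let $\mathbf U_0$ be NNF. For $1\le i\le6$, a sentence of $\mathbf U_i$ representing $f$ consists of $V$ and a Boolean circuit that maps each pattern $\tau$ to the information about $f[\tau]$ listed in Table 2. Patterns may use $\exists$ only when $i\ge5$.

These data structures can be written as subsets of NNF (Lemma A.1).

| $i$ | Circuit reports | Core $K_i$ | Operations $S_i$, besides CD |
|---|---|---|---|
| 0 | | none | SFO, ∧C, ∧BC, ∨C, ∨BC, ¬C |
| 1 | consistency | CO | CO, CE, ME, FO, SFO, ∨C, ∨BC |
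| 2 | validity | VA | VA, IM, ∧C, ∧BC |
| 3 | consistency and validity | CO, VA | CO, CE, ME, VA, IM, ¬C |
| 4 | number of models | CT | $S_3$ and CT |
| 5 | consistency and validity | VA, FO | CO, CE, ME, VA, IM, FO, SFO |
| 6 | number of models | CT, FO | $S_5$ and CT |

Table 2: The seven languages. Each $S_i$ also contains CD.

**Proposition 3.1** *If $K_i\subseteq\bar S\subseteq S_i$, then $\mathbf U_i$ is optimal for $S$. Moreover, every language satisfying $S$ can be translated into $\mathbf U_i$ in polytime.*

This is the easy direction. The language $\mathbf U_3$ is essentially that of hazard-free circuits (Ikenmeyer et al., 2019). The argument resembles the construction of optimal proof systems with advice (Cook & Krajíček, 2007). It applies because the questions concern one sentence at a time and have a fixed form. The next section shows what happens otherwise.

## 4. Requirements without an Optimal Language

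**Definition 4.1** The *obstruction* of a requirement $S$ is the first row of Table 3 whose condition holds, if there is one.

| Row | $\bar S$ contains | Hypothesis |
|---|---|---|
| O1 | {CO, ∧C} or {VA, ∨C} | H1 |
| O2 | {FO, ¬C} or {FO, VA, ∧BC, ∨BC} | H3 |
| O3 | SE, or {CO, ∧BC}, or {VA, ∨BC} | H1 |
| O4 | {VA, SFO}, but not FO | H2 |
| O5 | EQ | H1 |

Table 3: The five obstructions.

**Proposition 4.1** *A requirement with an obstruction has no optimal language, under the hypothesis listed in the row of that obstruction.*

The obstructions arise for different reasons.

Under O1, a language cannot afford to represent all short clauses, or all short terms, cheaply. Different languages can favor different ones.

Under O3, there are two tractable languages whose sentences cannot be combined. The prototype is well known: testing the conjunction of two OBDDs with different orders is NP-complete (Fortune, Hopcroft, & Schmidt, 1978; Meinel & Theobald, 1998). What we add are such pairs for the other requirements in this row.

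That prototype does not help with O5, since OBDDs with different orders can be tested for equivalence in polytime. We construct two languages, each with polytime counting and equivalence, such that equivalence *between* them is coNP-hard. Their sentences differ on a hidden set whose contribution to a count cancels, unless the query reveals enough to decode the set.

Under O4, and under O2 when it contains {FO, ¬C}, a single language defeats the candidate. Any candidate has some exponent $d$ bounding the blow-up of one transformation. We build a language with a larger exponent, in which a hard problem is reached after a few transformations but no sooner. The candidate would reach that problem too cheaply.

## 5. Revisiting the Map

**Theorem 5.1** *Every requirement either has an obstruction or meets the condition of Proposition 3.1. The $32{,}768$ requirements divide as follows:*

1. *$424$ have an optimal language among $\mathbf U_0,\ldots,\mathbf U_6$, unconditionally.*
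2. *$29{,}544$ have none, under H1.*
3. *$256$ have none, under H2.*
4. *$2{,}544$ have none, under H3.*

*Hence, under H3, a requirement has an optimal language iff it has no obstruction.*

Table 4 applies the theorem to the operations that Darwiche and Marquis (2002) list as satisfied by each of their languages.

| Operations of | Optimal language |
|---|---|
| NNF, d-NNF, s-NNF, f-NNF, BDD | NNF |
| DNNF | $\mathbf U_1$ |
| d-DNNF, sd-DNNF, FBDD | $\mathbf U_4$ |
| OBDD | none, under H2 |
| OBDD$_<$, DNF, CNF, PI, IP, MODS | none, under H1 |

Table 4: Optimal languages for the rows of the map.

We draw three conclusions. First, the map leaves EQ open for d-DNNF and FBDD, and this one cell decides the matter. Their rows have an optimal language without EQ and, under H1, none with it.

Second, asking for more can restore existence. The requirement {CD, VA, SFO} has no optimal language under H2, whereas {CD, VA, FO} has $\mathbf U_5$.

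Third, no subset of DNNF is optimal for any of the 424 requirements. Systems of parity equations have polysize sentences in $\mathbf U_6$, by Gaussian elimination, and hence in every $\mathbf U_i$. Yet some of them need DNNFs of exponential size (Ďuriš et al., 2004; Mengel, 2016).

## 6. Conclusion

We have determined when the selection rule of the knowledge compilation map has an answer among all languages, for requirements that include conditioning. It has one for consistency, validity and counting, together with the transformations of Table 2. Under our hypotheses it has none when sentences must be compared, or when transformations can be combined to raise harder and harder questions. In those cases the choice of a language must depend on the theories to be compiled.

The result has limits. The optimal languages are yardsticks and come with no compiler of their own. Several of our counterexamples are artificial, padded languages. We exclude a language that is at least as succinct as all others, but not one that is merely incomparable to its rivals. Finally, we do not know whether H2 and H3 can be weakened to H1.

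## Appendix A. Proofs

We begin with five lemmas. Logarithms are to base 2.

A *format* is a set of strings that denote Boolean functions, such that every function is denoted and a polytime algorithm lists the variables of a string and evaluates it. Strings may be padded.

**Lemma A.1** *For every format there is a language with polytime translations to and from it.*

**Proof:** Given a string $w$, convert the evaluation algorithm into an NNF circuit $C_w$ with binary gates. Let $D_w$ be a chain of nodes ending in *true*. Each node of the chain has *true* as its other child and is labeled ∧ or ∨ according to one bit of $w$. Mark $D_w$ by placing a ternary or-node above it. Then $D_w$ is valid, the sentence $C_w\wedge D_w$ denotes the same function as $w$, and $w$ can be read back from it. □

We therefore describe languages as formats. In our counterexamples, every sentence is padded to at least the largest index of its variables. It also carries the parameters of the construction for all variables up to that index. Model counts are handled as fractions of all assignments, so unused variables do not matter.

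**Lemma A.2** *The rules of Section 2 are sound for languages satisfying CD. Moreover, CD, CT and ∧BC together yield all eight queries.*

**Proof:** The rules among queries are in Appendix A of Darwiche and Marquis (2002). For FO and CO, forget all variables and evaluate the result. For ∨BC and SFO, use $\exists X.\alpha\equiv(\alpha|X)\vee(\alpha|\neg X)$. The remaining rules are special cases or De Morgan's laws. Finally, $\alpha\models\beta$ iff $\alpha$ and $\alpha\wedge\beta$ have the same fraction of models. □

We name two rows of the map:

- $R_{\rm DNF}$ = {CD, CO, CE, ME, FO, SFO, ∨C, ∨BC, ∧BC};
- $R_{\rm CNF}$ = {CD, VA, IM, SFO, ∧C, ∧BC, ∨BC}.

Suppose that O1 fails for $S$. The rules then give the following facts.

- If $\bar S$ contains CO but not VA, then $\bar S\subseteq R_{\rm DNF}$.
- If it contains VA but not CO, then $\bar S\subseteq R_{\rm CNF}$.
- If it contains both, then it contains neither ∧C nor ∨C.

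Let $\mathbf L^\vee$ and $\mathbf L^\wedge$ consist of the finite disjunctions and the finite conjunctions of sentences of $\mathbf L$ (see Fargier & Marquis, 2014).

**Lemma A.3** *If $\mathbf L$ satisfies CD, FO and ∧BC, then $\mathbf L^\vee$ satisfies $R_{\rm DNF}$. If $\mathbf L$ satisfies CD, VA and ∨BC, then $\mathbf L^\wedge$ satisfies $R_{\rm CNF}$.*

**Proof:** In $\mathbf L^\vee$, perform CD, FO and CO on each disjunct, ∨C by concatenation, and ∧BC by distributivity. In $\mathbf L^\wedge$, perform CD and VA on each conjunct, ∧C by concatenation, and ∨BC by distributivity. Lemma A.2 gives the rest. □

Suppose a set of variables is split into blocks. Call a function *$t$-simple* if it equals $\chi(\tau_1,\ldots,\tau_B)$, where each $\tau_i$ depends only on block $i$ and takes at most $t$ values. Write $\exp^{(j)}$ for the $j$-fold iterate of $t\mapsto2^t$, and $\log^{(j)}$ for its inverse. The next lemma uses the power-set construction for forgetting, as do Capelli and Mengel (2019).

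**Lemma A.4** *Fix an integer $c\ge2$, and split the variables into consecutive finite sets $V_1,V_2,\ldots$. Suppose that, for each $k$:*

- *$V_k$ is split into $B_k\le c^k$ blocks of at most $b_k$ variables;*
- *$|V_{<k}|\le b_k$;*
- *$t_k\ge4$ and $(\exp^{(k)}(t_k))^{B_k}\le2^{b_k}$.*

*Then some language satisfies all operations other than ∧C and ∨C, and represents every $t_k$-simple function on $V_k$ in size $2^{O(b_k)}$, with a constant independent of $k$.*

**Proof:** A sentence has a level $k$ and a depth $j\le k$.

- If $j<k$, it tabulates one map $\tau_i$ for each block of $V_k$, with at most $\exp^{(j)}(t_k)$ values. It also tabulates a function $\chi$ of these values and of the variables $V_{<k}$. This takes space $2^{O(b_k)}$.
- If $j=k$, it is a truth table on $V_{\le k}$, with at most $2^{b_k(1+c^k)}$ entries.

The sentence is padded to length at least $2^{b_kc^j}$. Increasing the depth by one therefore costs a polynomial blow-up, also when it means writing out the truth table. A sentence of lower level can be rewritten at level $k$ and depth 0, with constant maps, in time polynomial in its size and in $2^{b_k}$.

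At depth $k$, all operations are done on truth tables. Below it we proceed as follows.

- CD and ¬C modify the tables and keep the depth.
- For CT, sum over the entries accepted by $\chi$ the products of the sizes of the corresponding preimages under the $\tau_i$.
- For ∧BC and ∨BC, pair the maps of the two sentences. Since $t^2\le2^t$ for $t\ge4$, the larger depth increases by one.
- For FO, replace $\tau_i$ by the set of values it takes as the forgotten variables of block $i$ vary. The new table accepts iff some choice from these sets, and some values of the forgotten variables of $V_{<k}$, satisfy $\chi$. The depth increases by one.

Each of these takes polytime, and Lemma A.2 gives the other operations. □

By the Cook–Levin theorem and Tovey (1984), there are polytime constructible CNFs $\psi_N(x,y)$ with $|x|=N$ such that $\exists y.\psi_N(x,y)$ holds iff $x\in\mathrm{SAT}$. We may assume that each clause has at most three literals and that each variable occurs between one and three times.

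**Lemma A.5** *There are functions $g^0_N,g^1_N$ on polynomially many variables, and terms $\gamma_x$ computable in polytime from $x\in\{0,1\}^N$, with the following properties.*

*(a) $g^0_N|\gamma_x\equiv g^1_N|\gamma_x$ iff $x\notin\mathrm{SAT}$.*

*(b) Each of the two families has polysize sentences in a language satisfying CD, CT, EQ and FO, and also in a language satisfying CD, CT, EQ and ¬C.*

**Proof:** The proof has five parts.

*The code.* Let $k=|x|+|y|$ in $\psi_N$, and let $q=3^b$ for the least $b$ with $(3/2)^b>k$. Thus $q$ is polynomial in $N$. The codeword of $(x,y)$ consists of $x$, followed by the values at all points of $\mathbb F_q$ of the polynomial with coefficient vector $(x,y)$. Each value is written as $b$ ternary digits, so a codeword lies in $\{0,1,2\}^n$ for $n=N+qb$. Let $v(\sigma)=1$ if $\sigma$ is the codeword of a model of $\psi_N$, and $v(\sigma)=0$ otherwise.

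Guruswami and Sudan (1999) give a polytime algorithm which, given $M$ points of $\mathbb F_q^2$, lists all polynomials of degree less than $k$ passing through more than $\sqrt{kM}$ of them. Suppose at most two symbols are allowed at each of the $n$ positions. Then there are $M\le q2^b$ allowed points, and $q>\sqrt{kM}$. So all allowed $\sigma$ with $v(\sigma)=1$ can be listed in polytime.

*The functions.* Take $n$ blocks of four variables, using disjoint consecutive variables for different $N$. Each block has one *first bit* and three *label bits*. A block spells a symbol as follows:

$$(0;100)\mapsto0,\qquad(1;010)\mapsto1,\qquad(0;001),\,(1;001)\mapsto2.$$

An assignment $z$ is *legal* if every block spells a symbol, and $\sigma(z)$ is then the string spelled.

Let $D=\lceil\log32n\rceil$. For vectors $a_{j,s}\in\mathbb F_2^{4D}$ and bits $r_{w,j,s}$ to be chosen below, define over $\mathbb F_2$

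$$h(\sigma)=\sum_j a_{j,\sigma_j},\qquad\mu_0(\sigma)=\sum_j r_{h(\sigma),j,\sigma_j},\qquad\mu_1=\mu_0+v.$$

The tables $a$ and $r$ have polynomial size. The function $\mu_0$ plays the role of the weighted-sum function of Savický and Žák (2000): it keeps different restrictions apart.

For $e\in\{0,1\}$, let $Z^e$ be the set of legal $z$ whose parity is $\mu_e(\sigma(z))$. Let $g^e_N$ be false exactly on $Z^e$. Let $\gamma_x$ make the first $N$ blocks spell $x$. The two functions differ exactly at the legal $z$ with $v(\sigma(z))=1$, which proves (a).

Two legal assignments at Hamming distance one spell the same string and have different parities. Hence $Z^e$ is an independent set of the cube. From now on, fix $e$ and write $Z=Z^e$.

*Counting.* Let $\gamma$ be a term. Let $c_j(s)$ be the sum of $(-1)^{\rm parity}$ over the assignments to block $j$ that agree with $\gamma$ and spell $s$. Let $\Lambda$ be the number of legal assignments agreeing with $\gamma$, which is a product over blocks. Then

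$$\bigl|\,Z|\gamma\,\bigr|=\tfrac12\Bigl(\Lambda+\sum_\sigma(-1)^{\mu_e(\sigma)}\prod_jc_j(\sigma_j)\Bigr).$$

For $e=0$, split the sum according to $w=h(\sigma)$. For fixed $w$ the summand is a product over positions, so dynamic programming on the partial sums of $h$ computes it.

For $e=1$, we must also subtract twice the terms of that sum having $v(\sigma)=1$. If $\gamma$ sets the first bit of block $j$ to 0, to 1, or leaves it free, then respectively $c_j(1)$, $c_j(0)$ or $c_j(2)$ vanishes. So at most two symbols contribute at each position, and the terms to subtract can be listed in polytime.

*Comparing restrictions.* Let $\gamma,\gamma'$ assign the same variables, with $Z|\gamma$ nonempty. Call a block *open* if it can spell at least two symbols under $\gamma$. We decide whether $Z|\gamma=Z|\gamma'$. In the first two cases below we compute the size of the intersection, which suffices since we can count both sets.

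1. *Fewer than $2D$ blocks are open.* At most $3^{2D}$ settings of the free label bits are possible for $Z|\gamma$. Under each of them, both sets are empty or given by explicit linear equations in the first bits. Gaussian elimination counts the intersection.

2. *The terms agree on all label bits.* A completion is legal for both iff it is legal for $\gamma$ and spells 2 in every block where the terms differ. It then spells the same string for both. If $\gamma$ and $\gamma'$ have different parities, the intersection is empty. Otherwise it is the part of $Z|\gamma$ spelling 2 in those blocks, which we can count.

3. *Neither case applies.* We show that $a$ and $r$ can be chosen so that the two sets always differ, for both values of $e$.

Choose $a$ uniformly at random. Pick $2D$ distinct positions and a pair of symbols $s\ne s'$ at each. The differences $a_{j,s}-a_{j,s'}$ are independent and uniform. If their rank is less than $D$, then some $D$ of them span the other $D$. This has probability at most $2^{2D}2^{-3D^2}$. There are at most $(3n)^{2D}\le2^{2D(D-3)}$ ways to pick the positions and pairs. So we can fix $a$ such that the rank is always at least $D$.

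Now choose $r$ uniformly at random, and fix $e,\gamma,\gamma'$ as in case 3. Let $\Delta\neq\emptyset$ be the set of blocks where the terms differ on a label bit. Suppose a completion $u$ is legal for both. In a block of $\Delta$, its free label bits must all be 0, so each term fixes the symbol, and the two symbols differ. Elsewhere the symbols agree. Writing $\sigma=\sigma(\gamma u)$ and $\sigma'=\sigma(\gamma'u)$, we get $\sigma\ne\sigma'$ and $h(\sigma')=h(\sigma)+\eta$, where $\eta$ does not depend on $u$. If no completion is legal for both, put $\eta=0$.

By varying $2D$ open blocks, we obtain completions legal for $\gamma$ with at least $2^D$ values of $h(\sigma)$. Select $2^{D-1}$ of them whose values lie in distinct cosets of $\{0,\eta\}$. Equality of the two sets imposes one condition for each selected $u$:

- if $\gamma'u$ is illegal, it prescribes the value of $\mu_0(\sigma)$;
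- otherwise, it prescribes the value of $\mu_0(\sigma)+\mu_0(\sigma')$.

Each condition is a nontrivial affine equation in $r$; in the second case, $r_{h(\sigma),j,\sigma_j}$ occurs exactly once for $j\in\Delta$. Different conditions involve disjoint bits of $r$. So they all hold with probability at most $2^{-2^{D-1}}\le2^{-16n}$. There are at most $2\cdot5^{4n}<2^{16n}$ triples $(e,\gamma,\gamma')$, so a suitable $r$ exists.

*The languages.* For fixed $e$, take all truth tables together with the descriptions $(N,a,r,\gamma)$ of the functions $g^e_N|\gamma$. This language satisfies CD and CT. It satisfies FO because $Z|\gamma$ is independent, so forgetting any free variable of $g^e_N|\gamma$ yields *true*. For the second language, add the negations of these functions. It satisfies CD, CT and ¬C.

It remains to test equivalence. A truth table is compared with any sentence by conditioning on each of its rows and counting. Constant functions are recognized by counting. A nonconstant $g^e_N|\gamma$ depends on all its free variables, again by independence. So two nonconstant descriptions can be equivalent only if they have the same free variables.

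If both or neither are negated, use the comparison above. Otherwise, equivalence means that $Z|\gamma$ and $Z|\gamma'$ are complementary. An independent set of density $1/2$ is a parity class. So it suffices to check that both densities are $1/2$ and that the sentences agree at one point. □

### Proof of Proposition 3.1

NNF satisfies $S_0$ and contains every language, which settles $i=0$.

For $i\ge1$, we first check that $\mathbf U_i$ satisfies $S_i$.

- The queries follow from evaluating the circuit on the all-$*$ pattern, and from Lemma A.2.
- CD fixes inputs of the circuit to 0 or 1.
- FO fixes inputs to $*$ in $\mathbf U_1$, and to $\exists$ in $\mathbf U_5$ and $\mathbf U_6$.
- ∨C in $\mathbf U_1$ takes the disjunction of the circuits, and ∧C in $\mathbf U_2$ takes their conjunction.
- ¬C exchanges and negates the two outputs in $\mathbf U_3$. In $\mathbf U_4$ it subtracts the count from the number of assignments to the $*$ variables.

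Now let $\mathbf L$ satisfy $S$, and hence CD and $K_i$. Given $\alpha\in\mathbf L$ and a pattern, the information in Table 2 is computed in polytime by one conditioning, at most one forgetting, and at most two queries. Turn this algorithm into a circuit and fix its input $\alpha$. This gives, in polytime, a sentence of $\mathbf U_i$ equivalent to $\alpha$. □

### Proof of Proposition 4.1

We treat the obstructions in five steps. In each, $\mathbf U$ is assumed optimal for $S$, and we contradict the relevant hypothesis. Fix an integer $d\ge2$ such that each transformation of $\mathbf U$ returns a sentence of size at most $s^d$ when each of its (at most two) arguments has length at most $s\ge2$.

**Step O1.** Suppose $\bar S$ contains CO and ∧C. The other case is dual, with terms in place of clauses.

If all clauses of at most three literals over $X_1,\ldots,X_m$ had $\mathbf U$-sentences of size polynomial in $m$, we could use these as advice to decide 3-SAT. By H1, there are therefore numbers $m_k\ge2^k$ and such clauses $\gamma_k$ over $X_1,\ldots,X_{m_k}$ whose $\mathbf U$-size exceeds $m_k^k$.

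Enumerate the variables by listing those of $\gamma_1$, then $X_1$, then those of $\gamma_2$, then $X_2$, and so on, omitting repetitions. A sentence of $\mathbf L$ consists of a number $\rho$ and a truth table on some of the first $\rho$ variables of this enumeration. It is padded to length at least $2^\rho$.

Any collection of such sentences mentions at most $\max\rho$ variables in total. So $\mathbf L$ satisfies all sixteen operations by brute force. The clause $\gamma_k$ can be represented with $\rho=4k$, and hence in size polynomial in $m_k$. Thus $\mathbf U\not\le\mathbf L$.

**Step O2.** Here $\bar S$ contains neither ∧C nor ∨C, so the languages of Lemma A.4 satisfy $S$.

Fix $c\ge2$. For each $k$, put $B=c^k-1$. Take a hard CNF $\varphi=\varphi_N$ from H3, with $N=N_k$ sufficiently large in terms of $k$ and the earlier levels. Put $b_k=\lceil2N/B\rceil$. Repeat clauses until their number is a power of two.

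Split the variables of $\varphi$ into $B$ groups of size at most $\lceil N/B\rceil$. Give group $i$ a new clause index $\iota_i$ of $O(\log N)$ bits. Define:

- $G$: for every $i$, clause $\iota_i$ has no true literal in group $i$;
- $H$: $\iota_1=\cdots=\iota_B$.

Then $\neg\varphi\equiv\exists\iota.(G\wedge H)$.

*Suppose $\bar S$ contains FO, VA and ∧BC.* Take $c=2$, and let $V_k$ consist of the variables just described. The function $G$ is 2-simple when each index is placed with its group. The function $H$ is 2-simple when all indices form one extra block. For large $N$, Lemma A.4 applies to each of these partitions with $t_k=4$.

Hence $\mathbf U$ represents both $G$ and $H$ in size $2^{O(N/2^k)}$. Conjoin them, forget $\iota$, condition on $x$ and test validity. This computes $\neg\exists y.\varphi$ by circuits of size $2^{O(N/2^k)}$, contradicting H3 for large $k$.

*Suppose $\bar S$ contains FO and ¬C.* Take $c=2d^4$. We trade width for quantifier alternations, as in Pan and Vardi (2006) and Atserias and Oliva (2014). Place each index with its group, and add an empty block 0. Then $G\wedge H$ is $2^\ell$-simple with $\ell=O(\log N)$.

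Consider any function $P=\chi(\tau_0,\ldots,\tau_B)$ with $\ell$-bit values $\tau_i$. Add $\ell$-bit strings $u_0,\ldots,u_B$ to block 0. Add to each block $i$ a pointer $\kappa_i$ of $\lceil\log\ell\rceil$ bits, read modulo $\ell$. Let

$$P'=\chi(u_0,\ldots,u_B)\wedge\Bigl(\text{the }\kappa_i\text{ are not all equal}\ \vee\ \bigwedge_i\tau_i[\kappa_i]=u_i[\kappa_0]\Bigr).$$

Then $P\equiv\exists u\,\forall\kappa.P'$. To evaluate $P'$, each block need only report $\kappa_i$ and $\tau_i[\kappa_i]$, and block 0 in addition $\chi(u)$ and the bits $u_i[\kappa_0]$. So $P'$ is $2^{\ell'}$-simple with $\ell'=\lceil\log\ell\rceil+B+3$.

Apply this step $k+1$ times, starting from $G\wedge H$. Call the result $P^*$, and let $V_k$ be its variables. For fixed $k$ and growing $N$, only $O(\log N)$ variables are added, and the final value of $\ell$ is $O(\log^{(k+2)}N)$. So for large $N$, every block has at most $b_k$ variables, and $P^*$ is $t_k$-simple with $t_k=\lfloor\log^{(k)}N\rfloor\ge4$. Also $(\exp^{(k)}(t_k))^{B+1}\le N^{B+1}\le2^{b_k}$.

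By Lemma A.4, $\mathbf U$ represents $P^*$ in size $2^{O(N/c^k)}$. We obtain $\exists y.\varphi$ from $P^*$ by $4k+7$ applications of FO and ¬C. The resulting sentence is a circuit of size

$$2^{O(d^{4k+7}N/c^k)}=2^{O(N/2^k)},$$

with a constant independent of $k$. This contradicts H3.

**Step O3.** Replace each occurrence of a variable in $\psi_N$ by its own variable, using disjoint consecutive variables for different $N$. Let $C_N$ be the resulting CNF. Let $E_N$ state that all copies of the same original variable are equal. Then $x\in\mathrm{SAT}$ iff $(C_N\wedge E_N)|x$ is consistent, where $x$ is assigned to the copies of its variables.

Group the variables by clause to get a partition $\Pi_C$, and by original variable to get a partition $\Pi_E$. All blocks have size at most three. Under H1, $\mathbf U$ cannot have polysize sentences for both members of the following pairs:

- (a) $C_N$ and $E_N$, if it satisfies CO and ∧BC;
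- (b) $\neg C_N$ and $\neg E_N$, if it satisfies VA and ∨BC;
- (c) $C_N$ and $\neg E_N$, if it satisfies SE.

In each case, the two sentences would serve as advice for deciding SAT. It therefore suffices to represent each member of an applicable pair succinctly in some language satisfying $S$.

For a partition $\Pi$, let $\mathbf P(\Pi)$ consist of conjunctions of one truth table on a finite union of blocks with functions of finitely many other single blocks. CD, FO and CT act on each conjunct separately. For ∧BC, take the union of the two table domains, which multiplies the table sizes. So $\mathbf P(\Pi)$ satisfies CD, FO, ∧BC and all queries.

Let $\mathbf Q(\Pi)$ consist of the negations of these sentences, which are disjunctions of the same shape. It satisfies CD, ∨BC and all queries by duality. It satisfies FO because forgetting distributes over disjunction.

Now $C_N$ is small in $\mathbf P(\Pi_C)$ and $\neg C_N$ is small in $\mathbf Q(\Pi_C)$, and likewise for $E_N$ with $\Pi_E$. Since O1 and O2 fail, one of the following cases applies.

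- VA $\notin\bar S$. Use (a) with the languages $\mathbf P^\vee$, by Lemma A.3.
- CO $\notin\bar S$. Use (b) with the languages $\mathbf Q^\wedge$, by Lemma A.3.
- $\bar S$ contains CO and VA but not FO. Use OBDD$_<$ for two orders, listing the blocks of $\Pi_C$ and of $\Pi_E$ consecutively. Each satisfies all operations other than FO, ∧C and ∨C (Darwiche & Marquis, 2002), and all four functions are small in the appropriate order.
- $\bar S$ contains CO, VA and FO. Then it excludes ¬C and at least one of ∧BC and ∨BC. If it contains ∧BC, use (a) with $\mathbf P$. If it contains ∨BC, use (b) with $\mathbf Q$. Otherwise it contains SE, and we use (c) with $\mathbf P(\Pi_C)$ and $\mathbf Q(\Pi_E)$.

**Step O4.** We build a language $\mathbf K$ satisfying all operations other than FO, ∧C and ∨C. If CO $\in\bar S$, then $\mathbf K$ satisfies $S$. Otherwise $\mathbf K^\wedge$ does, by Lemma A.3.

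Take $\varepsilon$ from H2 and put $\delta=\varepsilon/(2+2\log d)$. For each $k$, choose a hard length $N=N_k$, and let $R=2^J$ be the largest power of two not exceeding $N^\delta$. Choose $N$ large enough that $R\ge\max(2,k,|V_{<k}|)$.

The set $V_k$ contains $J$ *selector* variables, and copies $z^0,\ldots,z^R$ of the tuple $z$ of variables of $C_N$ and $E_N$. For some constant $e$, we have $|V_{\le k}|\le R^e$ for all $k$. For $1\le i\le R$, define

$$F_i=C_N(z^0)\wedge(z^{i-1}=z^i)\wedge E_N(z^R).$$

Then $x\in\mathrm{SAT}$ iff $\bigwedge_iF_i$ is consistent when $x$ is assigned in $z^0$.

The key point concerns omitting one index $i_0$. Group the copies with superscript below $i_0$ by clause, and the others by original variable. This gives components of at most $3R$ variables. Every $F_i$ with $i\ne i_0$, and every restriction of it, is a conjunction of functions of single components.

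Let $W$ consist of $V_{<k}$ and the selector variables, so that $|W|\le2R$. A sentence of $\mathbf K$ has a level $k$ and a rank $r$ with $1\le r\le R$.

- If $r<R$, it gives, for each assignment to $W$, a list of $r$ restrictions of functions $F_i$ and a truth table combining their values. This takes space $2^{O(R)}$.
- If $r=R$, it is a truth table on $V_{\le k}$.

The sentence is padded to length at least $2^{Rr^e}$. A sentence of lower level can be rewritten at level $k$ and rank 1, in time polynomial in its size and in $2^R$. The operations are performed as follows.

- CD and ¬C keep the rank.
- ∧BC and ∨BC concatenate the lists and add the ranks, switching to a truth table when the sum reaches $R$. The larger rank at most doubles, so the blow-up is polynomial.
- For CT at rank $r<R$, treat each assignment to $W$ separately. Its list omits some index $i_0$. Scan the components for $i_0$, recording which of the $r$ functions are still true. This dynamic program takes time $2^{O(R)}$.

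Lemma A.2 gives the remaining operations.

Let $f$ equal $\neg F_i$ when the selector encodes $i$. This function has rank 1, so $\mathbf U$ represents it in size $2^{O(R)}$. Forgetting the $J$ selector variables one at a time yields $\neg\bigwedge_iF_i$, in size

$$2^{O(Rd^J)}=2^{O(R^{1+\log d})}=2^{O(N^{\varepsilon/2})}.$$

Conditioning on $x$ and testing validity now decides SAT on length $N_k$, by circuits of size $2^{O(N^{\varepsilon/2})}$. This contradicts H2.

**Step O5.** Since O1–O4 fail, $\bar S$ contains neither SE nor any conjunction or disjunction operation. Moreover, either it contains FO and excludes ¬C, or it excludes both FO and SFO. Hence one of the two kinds of language in Lemma A.5(b) satisfies $S$.

It follows that $\mathbf U$ has polysize sentences for both $g^0_N$ and $g^1_N$. With these as advice, CD and EQ decide SAT by Lemma A.5(a). This contradicts H1. □

### Proof of Theorem 5.1

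Suppose $S$ has no obstruction. We distinguish cases according to which of CO and VA lie in $\bar S$.

- *Neither.* There is no query and no FO, so $\bar S\subseteq S_0$.
- *Only CO.* Then $\bar S\subseteq R_{\rm DNF}$, and ∧BC is excluded by O3. So $\bar S\subseteq S_1$.
- *Only VA.* Then $\bar S\subseteq R_{\rm CNF}$, and ∨BC and SFO are excluded by O3 and O4. So $\bar S\subseteq S_2$.
- *Both.* All conjunction and disjunction operations, SE and EQ are excluded. If FO is present, O2 excludes ¬C, and we have case $i=5$ or $6$ according to CT. Otherwise O4 excludes SFO, and we have case $i=3$ or $4$.

In every case $K_i\subseteq\bar S$. Conversely, inspection of Table 2 shows that a requirement with $K_i\subseteq\bar S\subseteq S_i$ has no obstruction.

It remains to count. The seven cases $i=0,\ldots,6$ are disjoint and contain respectively

$$2^6,\quad15\cdot8,\quad3\cdot4,\quad7\cdot3+31,\quad2^6,\quad3\cdot2^4,\quad2^6$$

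requirements, for a total of 424.

A requirement with obstruction O2 contains FO and excludes ∧C and ∨C. There are $2^{11}$ with ¬C. Those without ¬C contain ∧BC, ∨BC and a query entailing VA, which gives $2(2^8-2^3)=496$. The total is 2,544.

A requirement with obstruction O4 contains SFO and excludes FO, SE, ∨BC and ∨C. If its closure contains CO, it also excludes ∧BC and ∧C. There are then 127 with ¬C and $128-8-3=117$ without. Otherwise there are $3\cdot4=12$. The total is 256.

The remaining 29,544 requirements have obstruction O1, O3 or O5. Propositions 3.1 and 4.1 complete the proof. □

## References

Atserias, A., & Oliva, S. (2014). Bounded-width QBF is PSPACE-complete. *Journal of Computer and System Sciences, 80*.

Broadrick, O., Agarwal, S., Van den Broeck, G., & Bläser, M. (2025). The limits of tractable marginalization. In *Proc. ICML*.

Cadoli, M., Donini, F., Liberatore, P., & Schaerf, M. (2000). Space efficiency of propositional knowledge representation formalisms. *JAIR, 13*.

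Capelli, F., & Mengel, S. (2019). Tractable QBF by knowledge compilation. In *Proc. STACS*.

Cook, S., & Krajíček, J. (2007). Consequences of the provability of NP ⊆ P/poly. *Journal of Symbolic Logic, 72*.

Darwiche, A., & Marquis, P. (2002). A knowledge compilation map. *JAIR, 17*, 229–264.

Ďuriš, P., Hromkovič, J., Jukna, S., Sauerhoff, M., & Schnitger, G. (2004). On multi-partition communication complexity. *Information and Computation, 194*.

Fargier, H., & Marquis, P. (2014). Disjunctive closures for knowledge compilation. *Artificial Intelligence, 216*.

Fargier, H., Marquis, P., & Niveau, A. (2013). Towards a knowledge compilation map for heterogeneous representation languages. In *Proc. IJCAI*.

Fortune, S., Hopcroft, J., & Schmidt, E. (1978). The complexity of equivalence and containment for free single variable program schemes. In *Proc. ICALP*.

Guruswami, V., & Sudan, M. (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory, 45*.

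Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., & Sreenivasaiah, K. (2019). On the complexity of hazard-free circuits. *Journal of the ACM, 66*.

Kahdian, D., Broadrick, O., Van den Broeck, G., & Geh, R. (2027). A tractable circuit zoo. arXiv:2612.41599.

Meinel, C., & Theobald, T. (1998). *Algorithms and Data Structures in VLSI Design*. Springer.

Mengel, S. (2016). Parameterized compilation lower bounds for restricted CNF-formulas. In *Proc. SAT*.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., & Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Pan, G., & Vardi, M. (2006). Fixed-parameter hierarchies inside PSPACE. In *Proc. LICS*.

Savický, P., & Žák, S. (2000). A read-once lower bound and a (1,+k)-hierarchy for branching programs. *Theoretical Computer Science, 238*.

Selman, B., & Kautz, H. (1996). Knowledge compilation and theory approximation. *Journal of the ACM, 43*.

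Tovey, C. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics, 8*.
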